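# Simultaneous inverse shape optimization: one weight for several profiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Désidéri and Zolésio showed that a smooth unimodal arc with a nondegenerate summit minimizes the ratio $p^\alpha/\mathcal A$, built on a weighted length and a weighted area, for a suitable weight and exponent. We ask when a single weight can serve for several prescribed profiles, only the exponent being changed. We call the profiles compatible if this can be done with arbitrarily small uniform error, no bound being imposed on the weight or the exponents. We first describe compatible families by a relaxation theorem. We then prove that two profiles are compatible if and only if they can be numbered so that $y_1$, $y_2$, $y_2+y_1$ and $y_2-y_1$ are unimodal. When the number of profiles is unbounded, deciding whether rational tabulated data can be fitted in this way is complete for the existential theory of the reals, even for concave data. Moreover, for some $c>0$ and arbitrarily large $N$, there are $N$ incompatible profiles of which any $cN$ or fewer are compatible. Three triangular profiles provide an explicit incompatible family whose pairs are all compatible.

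**Keywords:** shape optimization, inverse problems, calculus of variations, relaxation, existential theory of the reals.

## 1. Motivation

Désidéri and Zolésio (2005) proposed the functional $p^\alpha/\mathcal A$ as a model problem for airfoil design. They studied its dependence on $\alpha$ for a fixed weight, and they constructed a weight and an exponent for which a given arc is optimal. These two topics suggest a question: *can one weight produce several prescribed shapes as $\alpha$ varies?*

Their construction leaves no freedom for a second shape, since the first one fixes the weight up to a factor. However, very different weights can produce nearly the same arc. We therefore allow an arbitrarily small error. For two shapes, the answer is a test on four functions (Theorem 4.1). For many shapes, the problem is as hard as deciding whether a system of polynomial equations has a real solution (Theorem 5.1), and it cannot be settled by examining small subfamilies (Theorem 5.2).

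To our knowledge, the question has not been considered before. A single target is also the subject of the realizability results of Briane, Milton and Treibergs (2014) for a gradient field and an isotropic conductivity, and of Marshall-Stevens and Niu (2026) for an isoperimetric boundary and a metric. Several targets lead instead to the orders in which planar points project on a rotating line, that is, to the allowable sequences of Goodman and Pollack (1980). Following Mnëv (1988) and Shor (1991), the realization of such order data was proved hard by Hoffmann and Merckx (2018) and, for matrices of monotone rank two, by Lienkaemper (2023). Those results do not apply directly here: the profiles prescribe the values of the slopes as well as their order, and the approximating configurations may degenerate.

## 2. Variational problem and first integral

A *weight* is a continuous positive function $\omega$ on $[0,1]$. Taking the abscissa as parameter, we set

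$$p(y)=\int_0^1\sqrt{1+y'^2}\,\omega\,dx,\qquad \mathcal A(y)=\int_0^1 y\,\omega\,dx,\qquad \mathcal J_\alpha(y)=\frac{p(y)^\alpha}{\mathcal A(y)}. \tag{1}$$

The functional is minimized over the nonnegative, nonzero functions in $W_0^{1,1}(0,1)$. This class allows a vertical tangent at the leading edge. A minimizer for some $\alpha>1$ is called an *optimal arc* of $\omega$. We write

$$m(x)=\int_0^x\omega,\qquad G(S)=\frac{S}{\sqrt{1-S^2}}\quad(-1<S<1).$$

The following lemma is an integrated form of the stationarity and uniqueness results of Désidéri and Zolésio (2005).

**Lemma 2.1** *A function $y\in W^{1,1}_0(0,1)$ is an optimal arc of $\omega$ iff there are constants $B\in\mathbb R$ and $C>0$ such that*

$$\boxed{\ \frac{\omega\,y'}{\sqrt{1+y'^2}}=B-C\,m\quad\text{a.e.}\ } \tag{2}$$

*It is then the unique minimizer for $\alpha=p(y)/(C\mathcal A(y))$.*

*Proof.* Taking an absolute value preserves $p$ and does not decrease $\mathcal A$. A minimizer is therefore stationary under all smooth compactly supported variations, which gives (2) with $C=p/(\alpha\mathcal A)$.

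Conversely, assume (2). Then $y'$ has the sign of a strictly decreasing function, so $y>0$ in $(0,1)$. Multiplying (2) by $y'$ and integrating gives $C\mathcal A(y)<p(y)$, so $\alpha>1$. For any competitor $\tilde y\ne y$, strict convexity gives

$$p(\tilde y)-p(y)>\int_0^1(B-Cm)(\tilde y'-y')\,dx=C\big(\mathcal A(\tilde y)-\mathcal A(y)\big).$$

Hence

$$\frac{\mathcal A(\tilde y)}{\mathcal A(y)}<1+\alpha\Big(\frac{p(\tilde y)}{p(y)}-1\Big)\le\Big(\frac{p(\tilde y)}{p(y)}\Big)^\alpha.\qquad\blacksquare$$

**Definition 2.1** *A profile is a continuous nonnegative function on $[0,1]$ vanishing at both ends. Profiles $y_1,\dots,y_N$ are compatible if, for every $\varepsilon>0$, some weight has optimal arcs $\hat y_1,\dots,\hat y_N$ with $\|\hat y_i-y_i\|_\infty<\varepsilon$ for all $i$.*

A function is *unimodal with summit $a$* if it is nondecreasing on $[0,a]$ and nonincreasing on $[a,1]$. On $\mathbb R^N$, the symbol $|\cdot|$ denotes the maximum norm, and scalar functions act componentwise. We use *signed indices* $\pm1,\dots,\pm N$, with the convention $v_{-i}=-v_i$.

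For $N$ optimal arcs of one weight, (2) reads

$$\hat y'=G(q/\omega),\qquad q=B-m\,C,\qquad B\in\mathbb R^N,\quad C\in(0,\infty)^N. \tag{3}$$

Since $G$ is odd and increasing, we have for all signed indices

$$\operatorname{sign}(\hat y_j'-\hat y_i')=\operatorname{sign}(q_j-q_i)\quad\text{a.e.} \tag{4}$$

Up to constant factors, the differences on the right are the $N^2$ functions $q_i$ and $q_i\pm q_j$. Each is affine in $m$, so it either vanishes identically or has at most one zero. We call these isolated zeros *switches*. There are at most $N^2$ of them, and the order of the signed components of $q$ is constant on any interval without a switch.

## 3. Relaxation by oscillating weights

### 3.1. Relaxed polygons

For $q\in\mathbb R^N$, define

$$K(q)=\operatorname{conv}\{G(sq):\ s\ge0,\ s|q|<1\}. \tag{5}$$

This set is unchanged when $q$ is multiplied by a positive number, and $K$ commutes with signed permutations of the coordinates. Given $B\in\mathbb R^N$ and $C\in(0,\infty)^N$, put

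$$q[\mu]=B-\mu C\quad(\mu\in\mathbb R),\qquad q[-\infty]=C,\qquad q[+\infty]=-C.$$

A *relaxed polygon* is a continuous piecewise-affine map $\zeta:[0,1]\to\mathbb R^N$, with $\zeta(0)=0$, whose successive slopes satisfy, for some $B$ and $C$,

$$\boxed{\ v^k\in K(q[\mu_k]),\qquad -\infty\le\mu_1\le\dots\le\mu_M\le+\infty.\ } \tag{6}$$

**Lemma 3.1** *For every relaxed polygon $\zeta$ and every $\varepsilon>0$, some $\mathcal C^\infty$ weight has optimal arcs $\hat y_i$, with exponents at least $2$, such that $\|\hat y_i-\zeta_i\|_\infty\le|\zeta_i(1)|+\varepsilon$ for all $i$.*

*Proof.* We first remove the convex hull by lamination, as is usual in homogenization (Allaire, 2002). Each slope is a finite convex combination of vectors $G(sq[\mu_k])$. After an arbitrarily small change of the slopes, all $\mu_k$ are finite and all $s$ are positive. Cut each piece into many equal parts, and cut each part in the proportions of the convex combination. At the cost of an arbitrarily small uniform error, we may thus assume that

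$$v^k=G\big(s_k(B-\mu_kC)\big),\qquad s_k>0,$$

on the $k$-th piece $[x_{k-1},x_k]$, the $\mu_k$ being finite and nondecreasing.

Next we close the polygon. The function

$$\Phi_i(\beta)=\sum_k(x_k-x_{k-1})\,G\big(s_k(\beta-\mu_kC_i)\big)$$

is defined on a bounded open interval $I_i\ni B_i$, and is an increasing bijection from $I_i$ onto $\mathbb R$. Replace $B_i$ by its zero. All slopes of $\zeta_i$ move in the same direction, so $\zeta_i$ moves uniformly by at most $|\zeta_i(1)|$. We may now assume that $\zeta(1)=0$.

Finally we construct the weight. Let $\omega_0=1/s_k$ on the $k$-th piece. For small $h>0$, choose a smooth $\tilde\omega_h$ with $\omega_0\le\tilde\omega_h\le\max\omega_0$. Take it equal to $\max\omega_0$ within distance $h$ of the interior nodes, and equal to $\omega_0$ at distance more than $2h$ from them. Let $\psi_{k,h}\ge0$ be smooth, of integral one, and supported within distance $h$ of $x_k$. Set

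$$\omega_h=\tilde\omega_h+\frac1h\sum_{k=1}^{M-1}(\mu_{k+1}-\mu_k)\psi_{k,h},\qquad \nu_h(x)=\mu_1+h\int_0^x\omega_h .$$

Within distance $h$ of an interior node $x_k$, we have $\mu_k\le\nu_h\le\mu_{k+1}+O(h)$ and $\omega_h\ge\max\omega_0$. Elsewhere on the $k$-th piece, $\nu_h=\mu_k+O(h)$ and $\omega_h\ge1/s_k$. Hence $S_{i,h}=(\beta-C_i\nu_h)/\omega_h$ satisfies

$$|S_{i,h}|\le\max_k s_k|\beta-\mu_kC_i|+O(h).$$

For small $h$, this bound stays away from $1$ when $\beta$ lies in a compact subset of $I_i$. By dominated convergence, $\int_0^1G(S_{i,h})\to\Phi_i(\beta)$. We can therefore choose $\beta=\beta_{i,h}\to B_i$ so that this integral vanishes.

The functions $\hat y_i(x)=\int_0^xG(S_{i,h})$ then converge uniformly to $\zeta_i$. They satisfy (2) for the weight $\omega_h$, with $hC_i$ in place of $C$. By Lemma 2.1 they are optimal, with exponents at least $1/(hC_i\max\hat y_i)$, which tends to infinity. ■

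Conversely, consider optimal arcs as in (3), and any grid on $[0,1]$. The mean of an integrable $\mathbb R^N$-valued function lies in the convex hull of its values outside any given null set. By Carathéodory's theorem, the mean of $\hat y'$ on a cell is thus a convex combination of $N+1$ values $G(q(x)/\omega(x))$ taken in that cell. Arranging them by increasing $x$, we obtain:

**Lemma 3.2** *Optimal arcs of one weight agree, at the nodes of any grid, with a relaxed polygon having at most $N+1$ pieces per cell. Each of its slopes has the form $G(s(B-\mu C))$ with $\mu$ finite.*

If the grid contains the zeros of the $q_i$, each component of this polygon is monotone on each cell. The polygon then converges uniformly to $\hat y$ as the grid is refined. Together with Lemma 3.1, this proves the following.

**Theorem 3.1** (Relaxation) *A finite family of profiles is compatible iff it is a uniform limit of relaxed polygons. In that case the weights can be taken smooth and the exponents at least $2$.*

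### 3.2. Profiles with a common summit

The sets $K(q)$ are large when the components of $q$ are close together, with gaps of very different sizes.

**Lemma 3.3** *Let $C^\epsilon=(1-\epsilon^{2i})_{1\le i\le N}$. If $0\le v_1\le\dots\le v_N$, then $\operatorname{dist}(v,K(C^\epsilon))\to0$ as $\epsilon\to0^+$.*

*Proof.* Put $s_j=1-\epsilon^{2j-1}$. Since $G(1-t)\sim(2t)^{-1/2}$ as $t\to0^+$, the quantity $\sqrt{2\epsilon^{2j-1}}\,G(s_jC_i^\epsilon)$ tends to $1$ if $i\ge j$, and to $0$ if $i<j$. Give $G(s_jC^\epsilon)$ the coefficient $(v_j-v_{j-1})\sqrt{2\epsilon^{2j-1}}$, where $v_0=0$, and put the remaining mass on $s=0$. For small $\epsilon$ this is a convex combination, and it tends to $v$. ■

**Theorem 3.2** *If $y_1,\ y_2-y_1,\ \dots,\ y_N-y_{N-1}$ are unimodal profiles with a common summit $a$, then $y_1,\dots,y_N$ are compatible.*

*Proof.* Interpolate linearly on a fine grid containing $a$. Lemma 3.3 applies to the slopes to the left of $a$, and to the opposites of the slopes to its right. Take $C=C^\epsilon$, with $\mu=-\infty$ on the left and $\mu=+\infty$ on the right, and apply Theorem 3.1. ■

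## 4. Reference case, $N=2$

By (4), optimal arcs of one weight are unimodal, and so are their pairwise sums. The difference $\hat y_j-\hat y_i$ is unimodal whenever $C_j\ge C_i$. Unimodality passes to uniform limits, so these conditions are inherited by compatible profiles. For two profiles there is no other obstruction.

**Theorem 4.1** (Two profiles) *Two profiles are compatible iff they can be numbered so that*

$$\boxed{\ y_1,\quad y_2,\quad y_2+y_1,\quad y_2-y_1\quad\text{are unimodal.}\ } \tag{7}$$

*Proof.* Only sufficiency remains. Linear interpolation preserves (7), so we may assume that $y=(y_1,y_2)$ is piecewise affine, with slopes $v^1,\dots,v^M\in\mathbb R^2$. Consider the linear forms

$$f_1=v_1,\qquad f_2=v_1+v_2,\qquad f_3=v_2,\qquad f_4=v_2-v_1 .$$

By (7), none of them is negative at one slope and positive at a later one. In particular, the slopes cannot visit both sectors $\{f_1<0<f_4\}$ and $\{f_4<0<f_1\}$.

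The kernels of the forms cut the plane into eight closed octants. Let $O_0=\{0\le v_1\le v_2\}$. If the second sector is not visited, number the octants counterclockwise from $O_0$. Otherwise number them clockwise, and reverse the numbering of the forms. In both cases all slopes lie in $O_0\cup\dots\cup O_4$, and $O_4=-O_0$. Measure the polar angle $\vartheta\in[0,5]$ in units of $\pi/4$, so that $O_j$ corresponds to $j\le\vartheta\le j+1$. Then $f_j>0$ for $j-4<\vartheta<j$, and $f_j<0$ for $j<\vartheta<j+4$.

Let $j(k)$ be the least $j\ge0$ such that $v^1,\dots,v^k\in O_0\cup\dots\cup O_j$. This sequence is nondecreasing, and we claim that $v^k\in O_{j(k)}$. Otherwise, with $j=j(k)$, there is $l<k$ such that

$$\vartheta(v^k)<j<\vartheta(v^l)\le j+1 .$$

Then $f_j(v^l)<0<f_j(v^k)$, unless $j=4$ and $\vartheta(v^k)=0$, in which case $f_2(v^l)<0<f_2(v^k)$. Both conclusions are excluded.

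Let $q^{(j)}$ be the image of $C^\epsilon$ under the signed permutation that maps $O_0$ onto $O_j$. It is interior to $O_j$, and $q^{(4)}=-C^\epsilon$. The vectors $q^{(1)},q^{(2)},q^{(3)}$ lie, in this angular order, in an open half-plane bounded by $\mathbb RC^\epsilon$. With $C=C^\epsilon$ and $B=q^{(2)}$, the five vectors $q^{(j)}$ are therefore positive multiples of $q[\mu]$ for increasing values of $\mu$. By Lemma 3.3, $\operatorname{dist}\big(v^k,K(q^{(j(k))})\big)\to0$. Thus $y$ is a limit of relaxed polygons. ■

## 5. General case; complexity of the inverse problem

### 5.1. Tabulated profiles

Airfoils are usually supplied as tables. Here a *table* consists of rational nodes $0=x_0<\dots<x_n=1$ and rational ordinates $y_{ik}\ge0$, $1\le i\le N$, with $y_{i0}=y_{in}=0$. All numbers are written in binary. The table is *fittable* if, for every $\varepsilon>0$, some weight has optimal arcs with $|\hat y_i(x_k)-y_{ik}|<\varepsilon$ for all $i$ and $k$.

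The class $\exists\mathbb R$ consists of the decision problems reducible in polynomial time to the truth of an existential sentence over the reals. It contains NP.

**Theorem 5.1** *Deciding whether a table is fittable, $N$ being part of the input, is $\exists\mathbb R$-complete, even for concave data. Deciding whether concave polygonal profiles with rational vertices are compatible is $\exists\mathbb R$-hard.*

**Theorem 5.2** *There is $c>0$ such that, for arbitrarily large $N$, some family of $N$ concave polygonal profiles is incompatible, although all its subfamilies of at most $cN$ members are compatible.*

We use three known facts.

- **(F1)** Solvability of a system of equations of the forms $t_a=1$, $t_a+t_b=t_c$, $t_at_b=t_c$ is $\exists\mathbb R$-complete. This follows by splitting into elementary operations the polynomial equation of Schaefer and Štefankovič (2017, Lemma 3.2).
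- **(F2)** A nonempty subset of $\mathbb R^r$ defined by a quantifier-free formula of length $\Lambda\ge4$ contains a point of norm at most $2^{\Lambda^{8r}}$ (ibid., Corollary 3.1).
- **(F3)** A subset of $\mathbb R$ defined by an existential formula of length $\Lambda$ is a Boolean combination of sign conditions on integer polynomials whose coefficients have at most $2^{\Lambda^{O(1)}}$ bits (Basu, Pollack and Roy, 2006, Theorem 14.16).

Membership in $\exists\mathbb R$ follows by an argument used for closure problems by Bürgisser and Cucker (2009). Let $\mathcal S$ be the set of arrays of nodal values of the polygons described in Lemma 3.2. It is defined by an existential formula of polynomial length, since $v=G(S)$ means that $rv=S$ and $r^2+S^2=1$ for some $r>0$. By Lemmas 3.1 and 3.2, the table is fittable iff its distance $d$ to $\mathcal S$ is zero.

The half-line $(d,\infty)$ also has an existential definition of polynomial length. By (F3) and Cauchy's bound on roots, either $d=0$ or $d>2^{-2^E}$, where $E$ is polynomial in the input length. The latter number can be defined by $E$ squarings. Fittability is thus expressed by an existential sentence of polynomial length.

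The rest of this section proves hardness and Theorem 5.2.

### 5.2. Slopes and planar configurations

A *block* of a table is a run of $2N^2+2$ consecutive cells on which the tabulated slope vector $v\in\mathbb R^N$ is the same and has no zero component. The first lemma identifies what survives when the approximating weights degenerate.

**Lemma 5.1** *Let a table with $N\ge2$ be fittable. There are points $P_i=-P_{-i}$ spanning $\mathbb R^2$ such that, for every block, some nonzero linear form $\xi$ satisfies*

$$v_i\le v_j\ \Longrightarrow\ \xi(P_i)\le\xi(P_j)\qquad\text{for all signed indices } i,j. \tag{8}$$

*In particular, equal slopes give equal values of $\xi$.*

*Proof.* Take a sequence of fits with errors tending to zero; we pass to subsequences freely. For each fit, choose a plane in $\mathbb R^N$ containing $0$, $B$ and $C$. These planes converge to a plane $\Pi$. Let the $P_i$ be the rows of a matrix whose two columns form a basis of $\Pi$.

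A block consists of $N^2+1$ disjoint open intervals of two cells each. One of them, which we may take independent of the fit, contains no switch. Let $x_*$ be its middle node.

If $v_i<v_j$, the mean slopes of the fits eventually satisfy the same inequality. By (4), $q_i<q_j$ throughout the interval. In particular $q_i$ has the sign of $v_i$ there. The vectors $q(x_*)/|q(x_*)|$ converge to a nonzero $u\in\Pi$, and $v_i<v_j$ implies $u_i\le u_j$.

Now suppose that $v_i=v_j$. Changing signs and exchanging the indices if necessary, we may assume that $0<q_i\le q_j$ on the interval. As $G(S)/S$ increases on $(0,1)$,

$$\hat y_j'\ge (q_j/q_i)\,\hat y_i'>0\quad\text{a.e.}$$

On each of the two cells, the infimum of $q_j/q_i$ is therefore at most the ratio of the mean slopes, which tends to $1$. But $q_j/q_i$ is a fractional-linear function of $m$ without a pole, hence monotone. Its value at $x_*$ is one of the two infima. Consequently $u_i=u_j$.

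Since $u\in\Pi$, we have $u_i=\xi(P_i)$ for a nonzero form $\xi$. ■

The second lemma produces slopes that remain admissible when the configuration is slightly changed. Set

$$F(S)=\frac1{2N}\sum_{l=1}^NG(s_lS),\qquad s_l=\frac l{2N}. \tag{9}$$

This function is odd, and $1/8\le F'\le1$ on $[-1,1]$.

**Lemma 5.2** *Let $0<\gamma\le1$, $N'\le N$, $q\in[-1,1]^{N'}$ and $v\in\mathbb R^{N'}$. Assume that, for all signed indices, either $|q_i-q_j|\ge\gamma$, or else $q_i=q_j$ and $v_i=v_j$. Then*

$$|v-F(q)|\le\varrho:=\Big(\frac{\gamma}{4N}\Big)^{(N+1)^2}\ \Longrightarrow\ v\in K(q). \tag{10}$$

*Proof.* Let $S_1<\dots<S_r$ be the distinct nonzero values of $|q_i|$, and let $\Gamma=(G(s_lS_i))_{1\le i,l\le r}$. We have

$$G(S)=\sum_{n\ge0}c_nS^{2n+1},\qquad c_n=4^{-n}\binom{2n}n\ge\frac1{2n+1}.$$

Expand $\det\Gamma$ by the Cauchy–Binet formula. All terms are positive, since generalized Vandermonde determinants with increasing positive nodes and increasing exponents are positive (Karlin, 1968). The first term gives

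$$\det\Gamma\ge c_0\cdots c_{r-1}\prod_{i}s_iS_i\prod_{i<j}(s_j^2-s_i^2)(S_j^2-S_i^2)\ge(2N)^{-N}\Big(\frac\gamma{4N}\Big)^{N^2}.$$

The entries of $\Gamma$ lie in $(0,1)$. By Cramer's rule, $|\Gamma^{-1}w|\le N^N|w|/\det\Gamma\le1/(2N)$ whenever $|w|\le\varrho$.

We can therefore change the first $r$ coefficients $1/(2N)$ in (9), keeping them in $[0,1/N]$, so that the modified function maps $q$ to $v$. The coefficients have sum at most one, and the remaining mass is put on $s=0$. ■

### 5.3. A system with known approximate values

To use Lemma 5.2, we must know in advance, very accurately, where a solution will be if there is one. We scale and shift the unknowns, following an idea used by Abrahamsen, Miltzow and Seiferth (2020).

Let $\Sigma_0$ be a system as in (F1). Choose $L$ larger than its length and such that $\Sigma_0$, if solvable, has a solution with $|t|\le2^{2^L}$. By (F2), a polynomially bounded $L$ suffices. From now on, implied constants are absolute, and $L$ exceeds a sufficiently large absolute constant.

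Put $\kappa=1/16$, $\delta_0=\kappa$ and $\delta_{j+1}=\delta_j^2$. In terms of $D_j=\kappa+\delta_j$ and $Z_a=\kappa+\delta_Lt_a$, the recursion and the three types of equations become

$$\begin{aligned}
D_{j+1}+\kappa D_j+\kappa D_j&=D_jD_j+\kappa\kappa+\kappa\qquad(0\le j<L),\\
Z_a+\kappa&=D_L+\kappa,\\
Z_a+Z_b&=Z_c+\kappa,\\
Z_aZ_b+\kappa D_L+\kappa Z_c&=D_LZ_c+\kappa Z_a+\kappa Z_b .
\end{aligned} \tag{11}$$

Treat $\kappa$ as an unknown, obtained from the constant $z_0=1$ by four halvings, and add the equation $\kappa+\kappa=D_0$. Give a new unknown to each product and each partial sum in (11), the two sides of an equation sharing their last one. The result is a system $\Sigma$ of $O(L)$ equations

$$z_a+z_b=z_c\quad\text{or}\quad z_az_b=z_c,\qquad a,b\ne0,\quad c\notin\{a,b\}, \tag{12}$$

in which $c=0$ occurs only in the first halving. It is solvable iff $\Sigma_0$ is.

Let $\eta=2^{-L^3}$ and $j_0=\lceil3\log_2L\rceil$. For $j_0\le j<L$, define a vector $z^{[j]}$ as follows. Give the halvings and $D_0,\dots,D_j$ their true values. Set all later $D_l$ and all $Z_a$ equal to $\kappa$. Evaluate the auxiliary unknowns, using the left-hand side for the shared ones. Finally, put $z^*=z^{[j_0]}$.

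**Lemma 5.3** *The vector $z^*$ is rational and computable in polynomial time. It satisfies $\Sigma$ up to $O(\eta)$, and $2^{-8}\le z_a^*\le1/2$ for $a\ne0$. Moreover:*

1. *if $\Sigma$ is solvable, it has a solution $z^*+O(\eta)$;*
2. *there are at least $L/2$ equations such that, if any one of them is deleted, the remaining system has a solution $z^*+O(\eta)$.*

*Proof.* We have $\delta_j=16^{-2^j}$, so $\delta_{j_0}$ has $O(L^3)$ bits and $\delta_j\le\eta$ for $j\ge j_0$. At $z^*$, the values of $D_j$ and $Z_a$ lie in $[\kappa,2\kappa]$, which gives the stated bounds.

A solution of $\Sigma_0$ with $|t|\le2^{2^L}$ has $|\delta_Lt_a|\le\eta$. This proves 1. Each $z^{[j]}$ equals $z^*+O(\eta)$ and violates only one equation of $\Sigma$, by the amount $\delta_j^2$. That equation is the last addition on the right of the $j$-th recursion in (11). Since $L-j_0\ge L/2$, this proves 2. ■

### 5.4. The configuration

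We express (12) by parallel segments, in the manner of von Staudt's constructions as used by Mnëv (1988) and Shor (1991). Let $X,Y$ be the coordinates of the plane, and $e=(1,0)$. The *base points* are

$$U_0=(-\tfrac12,1),\qquad U_a=(\theta_a,1)\ \ (a\ne0),\qquad W_a=U_a+z_ae\ \ (\text{all } a).$$

Each equation receives its own *free point* $Q$, and two further points $Q'$ and $Q''$. For a sum, we set

$$\begin{gathered}Q'=Q+z_ae,\qquad Q''=Q+(z_a+z_b)e,\\ U_aQ\parallel W_aQ',\qquad U_bQ'\parallel W_bQ'',\qquad U_cQ\parallel W_cQ''.\end{gathered} \tag{13}$$

For a product, we set

$$\begin{gathered}Q'=U_b+z_b(Q-U_0),\qquad Q''=U_c+z_b(Q-U_a),\\ U_0Q\parallel U_bQ',\quad W_0Q\parallel W_bQ',\quad U_aQ\parallel U_cQ'',\quad W_aQ\parallel W_cQ''.\end{gathered} \tag{14}$$

In both lists, the last parallelism holds when the equation does, and the others hold identically. The configuration consists of all these points and their opposites. It has $2N$ labelled points, where $L\le N=O(L)$.

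We single out certain *marked directions*. To each we attach certain pairs of points, called its *ties*; the opposite of a tie is also a tie.

- Each parallelism in (13) or (14) marks the vector of its first segment. Its ties are its two segments.
- The horizontal vector $W_0-U_0$ is marked. Its ties are the pairs of base points, the pairs among $Q,Q',Q''$ for each sum, and the pair $Q',Q''$ for each product.
- The vertical vector $W_0+U_0$ is marked. Its tie is the pair $W_0,-U_0$.

No pair is a tie of two directions, and no point is tied to its opposite.

Finally, consider the linear form $\mathsf C=X+\theta_0Y$. The *parameters* of the construction are $\theta_0$, the other $\theta_a$, and the coordinates of the free points.

**Lemma 5.4** *One can compute in polynomial time rational parameters in $[-\frac14,-\frac18]$ such that, at $z=z^*$,*

$$|\mathsf C(P-P')|\ge L^{-O(1)},\qquad |\det(d,P-P')|\ge L^{-O(1)}. \tag{15}$$

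*The first bound holds for all pairs of distinct labels. The second holds for every marked direction $d$ and every such pair that is not a tie of $d$.*

This general-position statement is proved in the Appendix. We fix these parameters.

### 5.5. Construction of the profiles

From each pair of opposite points, select the point $P_i$ for which $\mathsf C(P_i)>0$ at $z^*$. Put $B_i=Y(P_i)$ and $C_i=\mathsf C(P_i)$. For the marked directions $d_1,\dots,d_M$, put $\mu_k=Y(d_k)/\mathsf C(d_k)$. Then

$$B_i-\mu_kC_i=\frac{\det(d_k,P_i)}{\mathsf C(d_k)},\qquad \mu_k-\mu_l=\frac{\det(d_l,d_k)}{\mathsf C(d_k)\,\mathsf C(d_l)}. \tag{16}$$

At $z^*$, all points have coordinates in $[-1,1]$. By (15), the $\mu_k$ are bounded by $L^{O(1)}$ and separated by $L^{-O(1)}$. Number them increasingly, and define

$$q^0=\tfrac12C,\qquad q^k=s(B-\mu_kC)\quad(1\le k\le M),\qquad q^{M+1}=-\tfrac12C .$$

Here $s=L^{-O(1)}$ is a fixed positive rational, so small that $|q^k|\le\frac12\min_iq_i^0$ at $z^*$ for $1\le k\le M$. By (15) and (16), there is a rational $\gamma=L^{-O(1)}$ in $(0,1]$ such that, at $z^*$,

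$$q_i^k-q_i^{k+1}\ge2\gamma\quad(i>0),\qquad |q_i^k-q_j^k|\ge2\gamma\quad(i\ne j\text{ signed, not tied for }d_k). \tag{17}$$

For $k=0$ and $k=M+1$ there are no ties.

The number $\varrho$ in (10) is $2^{-O(L^2\log L)}$, so $L^{O(1)}\eta=o(\varrho)$. Hence tied components of $q^k(z^*)$ differ by $o(\varrho)$, and

$$q^k(z)=q^k(z^*)+o(\varrho)\qquad\text{whenever } z=z^*+O(\eta). \tag{18}$$

For $1\le k\le M$, choose a rational vector $v^k$ within $\varrho/4$ of $F(q^k(z^*))$, with exactly equal components for the ties of $d_k$. Choose a rational $\bar v$ within $\varrho/4$ of $F(q^0(z^*))$. With $\ell=\varrho/(8M)$, put

$$w=\frac{\ell}{1-M\ell}\sum_{k=1}^Mv^k,\qquad v^0=\bar v-w,\qquad v^{M+1}=-\bar v-w .$$

As $|w|\le\varrho/4$, we have

$$|v^k-F(q^k(z^*))|\le\varrho/2\qquad(0\le k\le M+1). \tag{19}$$

Let $y:[0,1]\to\mathbb R^N$ start from $0$ and have successive slopes $v^0,\dots,v^{M+1}$. The two end pieces have length $(1-M\ell)/2$, and the others have length $\ell$. By the choice of $w$, we have $y(1)=0$.

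Since $F'\ge1/8$ and $\varrho<\gamma/4$, relations (17) and (19) show that the slopes of each $y_i$ decrease. Thus the $y_i$ are concave profiles. They also show that untied signed components of $v^k$ are in the same strict order as those of $q^k(z^*)$. In particular, no component of $v^k$ is zero.

We tabulate $y$ at its vertices, and cut each of the $M$ middle pieces into $2N^2+2$ equal cells, so that it becomes a block. All these data can be computed in polynomial time.

### 5.6. Proof of Theorems 5.1 and 5.2

*If $\Sigma$ is solvable, the profiles are compatible.* Take a solution $z=z^*+O(\eta)$. All ties hold exactly in $q^k(z)$. By (17) and (18), the other pairs of components are separated by at least $\gamma$, the $C_i(z)$ are positive, and the $\mu_k(z)$ increase. By (18) and (19), $|v^k-F(q^k(z))|\le\varrho$. Lemma 5.2 gives $v^k\in K(q^k(z))$ for every $k$. Thus $y$ is a relaxed polygon, with $\mu=\mp\infty$ on its end pieces. It is compatible by Theorem 3.1, and so its table is fittable.

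*If the table is fittable, $\Sigma$ is solvable.* Lemma 5.1 supplies a new configuration spanning the plane, for whose points we keep the same labels. Let $\hat Y$ and $\hat X$ be the forms attached to the blocks of the horizontal and vertical directions. In the original configuration, these blocks have $q^k_i=sY(P_i)$ and $q^k_i=-(s/\theta_0)X(P_i)$, with $\theta_0<0$. They therefore order the points by $Y$ and by $X$, respectively.

By (8), $\hat Y$ attains its maximum over the new configuration at every base point. This maximum is positive, because the configuration is symmetric and spans the plane. We normalize it to $1$. Each free point had a negative ordinate, so comparison with its opposite gives $\hat Y(Q)\le0$.

The vertical tie gives $\hat X(W_0)=-\hat X(U_0)$. Hence the nonzero form $\hat X$ is not a multiple of $\hat Y$, and $(\hat X,\hat Y)$ is a coordinate system. The original abscissas also give

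$$\hat X(U_0)\le\hat X(P)\le\hat X(W_0)\qquad\text{for every base point or free point }P. \tag{20}$$

Set $\hat z_a=\hat X(W_a)-\hat X(U_a)$. The two segments of each parallelism lie in the kernel of one nonzero form, so they are still linearly dependent.

For a sum, the points $Q,Q',Q''$ have the same ordinate, which differs from $1$. Therefore

$$Q-U_a=Q'-W_a,\qquad Q'-U_b=Q''-W_b,\qquad Q-U_c=Q''-W_c, \tag{21}$$

and so $\hat z_a+\hat z_b=\hat z_c$.

For a product, we have $\hat Y(Q')=\hat Y(Q'')$. With $\lambda=(1-\hat Y(Q'))/(1-\hat Y(Q))$, we obtain

$$\begin{aligned}Q'-U_b&=\lambda(Q-U_0),&Q'-W_b&=\lambda(Q-W_0),\\ Q''-U_c&=\lambda(Q-U_a),&Q''-W_c&=\lambda(Q-W_a).\end{aligned} \tag{22}$$

Hence $\hat z_b=\lambda\hat z_0$ and $\hat z_c=\lambda\hat z_a$.

Suppose that $\hat z_0=0$. Then $\hat X(U_0)=\hat X(W_0)=0$. By (20), $\hat X$ vanishes at all base points and free points, and by (21) and (22) it vanishes at all other points. This is impossible, as the points span the plane. Thus $\hat z_0\ne0$, and $z_a=\hat z_a/\hat z_0$ solves $\Sigma$.

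Solvability of $\Sigma_0$, compatibility of the profiles and fittability of the table are therefore equivalent. With (F1), this completes the proof of Theorem 5.1.

For Theorem 5.2, fix an unsolvable $\Sigma_0$, such as $t_1=1$, $t_1+t_1=t_1$, and let $L$ be arbitrarily large. The $N$ profiles are incompatible. Consider a subfamily of fewer than $L/2$ of them. By Lemma 5.3, some deletable equation has none of its points $\pm Q,\pm Q',\pm Q''$ represented in the subfamily. Take $z=z^*+O(\eta)$ satisfying all the other equations. Every tie within the subfamily then holds exactly. The first part of the proof, with Lemma 5.2 applied to the retained components, shows that the subfamily is compatible. Since $L\le N=O(L)$, the theorem follows. ■

## 6. Illustrative examples

**Airfoils of different thicknesses.** Table 2 of Désidéri and Zolésio (2005) concerns vertical rescalings of the symmetrized RAE2822 airfoil, each with its own weight. By Theorem 3.2, any finite set of positive multiples of a unimodal profile is compatible. A single smooth weight therefore reproduces all the shapes of that table to any prescribed accuracy, with suitably chosen exponents.

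**The condition on the sum.** On four equal cells, let $y_1$ have slopes $(3,-2,0,-1)$ and let $y_2$ have slopes $(3,1,1,-5)$. Then $y_1$, $y_2$ and $y_2-y_1$ are unimodal. The sum has slopes $(6,-1,1,-6)$, so the pair is incompatible.

**Three tents.** A *tent* is a profile made of two affine pieces. Consider

$$y_i(x)=\min\{x,\ i(1-x)\},\qquad i=1,2,3. \tag{23}$$

These profiles and their sums are concave. For $i<j$, the difference $y_j-y_i$ has slopes $0,\ 1+i,\ i-j$. By Theorem 4.1, any two of the tents are compatible. The three together are not, by the following result.

**Theorem 6.1** *Three tents with distinct summit abscissas, all of whose flanks are steeper than $30^\circ$, are incompatible.*

*Proof.* Number the tents so that their summits satisfy $a_1<a_2<a_3$. Suppose that optimal arcs of one weight approximate them closely enough. Cut each of $[0,a_1]$, $[a_1,a_2]$ and $[a_2,a_3]$ into ten equal parts. As there are at most nine switches, each of the three intervals has a part whose interior contains none.

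On such a part, each $q_i$ has the sign of the slope of the $i$-th tent, and one fixed index minimizes $|q_i|$. For this index, the mean of $|\hat y_i'|$ exceeds $1/\sqrt3=G(1/2)$. Hence, at some point, all components of $S=q/\omega$ have modulus in $(\frac12,1)$. The sign vector $\sigma$ of $S$ then satisfies $|\sigma-\frac43S|<\frac13$.

Choose $\lambda\in\mathbb R^3$ orthogonal to $B$ and $C$, with $\sum|\lambda_i|=1$. Then $\lambda\cdot S=0$, so $|\lambda\cdot\sigma|<\frac13$ for each of

$$\sigma=(1,1,1),\qquad(-1,1,1),\qquad(-1,-1,1).$$

Each coordinate vector is half the sum or half the difference of two of these vectors. Hence $|\lambda_i|<\frac13$ for all $i$, a contradiction. ■

## 7. Conclusions

One arc fixes the weight of the model, but an arbitrarily small tolerance leaves room for any second profile satisfying (7). With more profiles, a further obstruction appears: the vectors formed by the sines of their tangent angles must all lie in one plane. This constraint survives the passage to the limit and can encode any system of real polynomial equations.

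The constructions use weights of unbounded contrast and unbounded exponents, and the hard instances contain exponentially short pieces. We have not determined which families can be obtained under a prescribed bound on $\omega_{\max}/\omega_{\min}$, nor the complexity of fitting within a fixed tolerance.

## Appendix. Choice of the parameters

We prove Lemma 5.4. Fix $z=z^*$. The expressions inside the absolute values in (15) are $R=O(L^3)$ polynomials in the parameters. Each has degree at most two and involves a bounded number of parameters. Call a scalar or vector polynomial *large* if one of its coefficients has modulus at least $2^{-9}$. We first show that all $R$ polynomials are large.

**Differences of coordinates.** In any point of the configuration, a given free point occurs with coefficient $0$, $\pm1$ or $\pm z_b$. These five values are separated by at least $2^{-8}$. If some free point has different coefficients in $P$ and $P'$, both coordinates of $P-P'$ are large. Up to a common sign, the remaining pairs are the following.

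- *Two of the three points of a sum.* This is a horizontal tie, and the abscissas differ by $z_a$, $z_b$ or $z_a+z_b$.
- *The points $Q',Q''$ of a product.* This is a horizontal tie, and the difference of abscissas contains $\theta_c$ with coefficient $\pm1$.
- *Two base points.* This is a horizontal tie, and the difference of abscissas either equals some $\pm z_a$ or contains some $\theta_a$ with coefficient $\pm1$.
- *A base point and the opposite of a base point.* The ordinates differ by $2$. Except for the vertical tie, the difference of abscissas either equals $\pm1$ or contains some $\theta_a$ with a coefficient of modulus at least $1$.

This settles the horizontal and vertical directions. It also shows that every $P-P'$ is large, and hence so is every $\mathsf C(P-P')$.

**Directions attached to an equation.** Such a direction is $d=Q-T$, where $T$ lies on the line $Y=1$ and does not depend on the free point $Q$. For a sum, $T$ is $U_a$, $U_b-z_ae$ or $U_c$. For a product, it is $U_0$, $W_0$, $U_a$ or $W_a$.

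Let $V$ be the result of substituting $T$ for $Q$ in $P-P'$. As $Q$ occurs with a scalar coefficient,

$$\det(d,P-P')=\det(Q-T,V).$$

Up to sign, the coefficients of $V$ reappear in the terms containing the coordinates of $Q$. It suffices to show that $V$ is large.

This is already known if neither point is among the points $\pm Q,\pm Q',\pm Q''$ of the equation. It is also clear if one point is among them and the other belongs to another equation, since the other free point remains in $V$. In all other cases, both points lie on the lines $Y=\pm1$ after the substitution. If they lie on different lines, $V$ is large. By symmetry, it remains to compare $Q,Q',Q''$ with one another and with the base points.

After the substitution, two of $Q,Q',Q''$ coincide, up to a constant $O(\eta)$, with the two distinct base points to which they are tied. Their differences from each other, and from the other base points, are large. It is thus enough to check that the third point differs from every base point by a polynomial with a coefficient of modulus at least $2^{-8}-O(\eta)$.

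- For a sum, the third point is $W_a+z_be$, $U_b-z_ae$ or $U_c+z_ae$. It differs from the two base points with the same index by constants of modulus at least $2^{-8}-O(\eta)$. Its difference from any other base point contains a parameter with coefficient $\pm1$.
- For a product, the third point is $U_c+z_b(T-U_a)$ if $T\in\{U_0,W_0\}$, and $U_b+z_b(T-U_0)$ if $T\in\{U_a,W_a\}$. The coefficient of $\theta_a$ in its abscissa is $-z_b$, $z_b$ or $1+z_b$. In a base point this coefficient is $0$ or $1$. Since $2^{-8}\le z_b\le1/2$, the difference is at least $2^{-8}$.

**Numerical values.** Measure a polynomial by the largest modulus of its coefficients. Fix the parameters one at a time, choosing each among $2R+1$ equally spaced values in $[-\frac14,-\frac18]$. For a polynomial of degree at most two, Lagrange interpolation shows that all but at most two of these values reduce its size by a factor of at most $O(R^2)$. Some value is therefore acceptable for all $R$ polynomials, and it is found by trying them in turn.

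Each polynomial is affected by a bounded number of substitutions. Its final value thus has modulus at least $R^{-O(1)}=L^{-O(1)}$. ■
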